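\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{\bf The Price of Private Preferences in Constrained Truthful\\ Obnoxious Facility Location in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the truthful placement of $k$ obnoxious facilities at candidate locations in a metric space. Each agent has a private position and is affected by a subset of the facilities. Her utility is her total distance from these facilities, and the objective is the social welfare. Kanellopoulos and Voudouris treated two facilities on the line, assuming that the subsets are public. We determine what this assumption is worth, for every $k$, in the worst case over metric spaces. With known preferences, the best approximation ratio is $5$ for deterministic strategyproof mechanisms and $3$ for mechanisms that are strategyproof in expectation. Our main result is that, with private preferences, the latter ratio becomes $\Theta(\log k/\log\log k)$. The upper bound is achieved in polynomial time in every metric space. The lower bound holds in Euclidean spaces of dimension growing with $k$, even if each agent is affected by a single facility. For deterministic mechanisms and $k\ge3$, private preferences make the ratio grow at least linearly with the number of agents, already in the plane.
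\end{abstract}

\section{Introduction}
Facility location has been the main testing ground of {\em approximate mechanism design without money} since the work of Procaccia and Tennenholtz~\cite{PT}. A planner asks agents where they are and then places facilities. The question is how much welfare must be sacrificed so that nobody gains by lying.

Kanellopoulos and Voudouris~\cite{KV} introduced a version of the problem that combines three features. The facilities are {\em obnoxious}, so agents want them far away. They compete for a given multiset of {\em candidate locations}. Finally, preferences are {\em optional}, meaning that each agent is bothered by only some facilities. For two facilities on the line, they obtained a tight deterministic ratio of $3$ and a randomized ratio between $3/2$ and $2$. In their model, the planner knows which facilities bother whom.

This knowledge is often harder to obtain than an address. Think of a region that must site a landfill, a wind farm, a prison and many other facilities, but has only a few remote plots. These plots should go to the facilities that bother the most people, and the only way to identify them is to ask. A resident can then hide one complaint to strengthen another, or to keep a facility away from a remote plot that is next to her own home. In this paper we ask whether a constant fraction of the optimal welfare can still be guaranteed, and find that it cannot.

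\subsection{Our Contribution}
We consider any number $k$ of facilities in an arbitrary metric space, with either known or private preferences. Table~\ref{tab} lists our bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc}
 & Deterministic & Randomized\\ \hline
Known preferences & $5$ & $3$\\
Private preferences & $5$ for $k\le2$, unbounded for $k\ge3$ & $\Theta(\log k/\log\log k)$\\ \hline
\end{tabular}
\caption{The best approximation ratio for $k$ facilities, in the worst case over metric spaces and numbers of agents. Randomized mechanisms are required to be strategyproof in expectation.}
\label{tab}
\end{table}

We begin with known preferences in Section~\ref{sec:known}. Here the number of facilities does not matter. It suffices to choose between two solutions that are as far apart as possible, by a weighted vote (ratio $5$) or by a coin flip (ratio $3$). We prove that both bounds are tight.

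Section~\ref{sec:private} treats private preferences. For $k\ge3$ and $n$ agents, every deterministic strategyproof mechanism has ratio at least $n-1$ in the Euclidean plane. Our main result is the tight bound of $\Theta(\log k/\log\log k)$ for randomized mechanisms; its proof, in Section~\ref{sec:main}, is independent of the other results. The mechanism divides the candidate locations into levels of remoteness and holds an approval election for each level. Each election controls only a small share of a facility's probability, since one facility might win them all. This looks wasteful, because a facility that wins a remote level has no use for the other levels. The lower bound shows that the waste cannot be avoided. We prove that if a lone agent can barely move a facility, then the largest probabilities with which the facility ever reaches the different levels are nearly attained at one common profile. Their sum is therefore at most about $1$.

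Our randomized lower bounds apply to all mechanisms that are strategyproof in expectation, with no assumption of continuity, anonymity or ordinality. The one for private preferences uses Euclidean space of dimension $\Theta(\log k/\log\log k)$. None of our lower bounds is for the line.

\subsection{Related Work}
Cheng, Yu and Zhang~\cite{CYZ} studied one obnoxious facility that can be placed anywhere on a network. They obtained deterministic and randomized ratios of $3$ and $3/2$ on a path, and of $4$ and $2$ on general networks. Our mechanisms for known preferences apply their idea of choosing between two far-apart points to the space of solutions. Candidate locations on the line, without optional preferences, were considered in~\cite{GLW,ZLNF}.

The closest work to ours is~\cite{KV}. Han, Liu and Fang~\cite{HLF} also consider two obnoxious facilities with public optional preferences, under a minimum distance constraint. Li, Plaxton and Sinha~\cite{LPS} allow many facilities and private preferences, but positions are known and only the nearest relevant facility counts. For two desirable facilities with known preferences, Kanellopoulos and Voudouris~\cite{KV2} recently treated general metric spaces. Like them, we derive deterministic lower bounds from the Gibbard--Satterthwaite theorem.

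Our randomized lower bounds concern rules that map cardinal utilities to lotteries. Gibbard's characterization~\cite{G77} covers only ordinal rules; Filos-Ratsikas and Miltersen~\cite{FM} discuss the resulting difficulty in proving bounds. Lemma~\ref{lem:local} is a one-alternative relative of Hylland's random dictatorship theorem~\cite{H}. Lemma~\ref{lem:sep} is in the spirit of the decomposition results of Barber\`a, Bogomolnaia and van der Stel~\cite{BBS} for smooth rules, but needs no smoothness. Both start from the standard convexity and envelope arguments~\cite{My,Ro}. Our main mechanism uses the well-known strategyproofness of multiwinner approval voting (see, e.g.,~\cite{Pe}).

\section{Model}
There are $n$ {\em agents}, $k$ {\em facilities} $F_1,\dots,F_k$, and a multiset $A$ of $m\ge k$ {\em candidate locations} in a metric space $(X,d)$. Agent $i$ has a {\em position} $x_i\in X$ and a {\em preference} $T_i$, which is the nonempty subset of $[k]$ listing the facilities that affect her. We write $N_j=\{i:j\in T_i\}$ and $n_j=|N_j|$. A {\em solution} $\by=(y_1,\dots,y_k)$ assigns the facilities to distinct elements of $A$, so a point can be used as many times as it appears in $A$. The {\em utility} of agent $i$ and the {\em social welfare} are
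\[
u_i(\by)=\sum_{j\in T_i}d(x_i,y_j)\qquad\text{and}\qquad \SW(\by)=\sum_i u_i(\by).
\]

A {\em mechanism} knows $(X,d)$, $A$, $n$ and $k$, and maps the pairs $(x_i,T_i)$ to a solution or to a lottery over solutions. It is {\em strategyproof} if no agent can increase her expected utility by misreporting, whatever the others report. With {\em known preferences}, agent $i$ can misreport only $x_i$. With {\em private preferences}, she can misreport both $x_i$ and $T_i$. We denote the output by $\bw$ and an optimal solution by $\bo$. The {\em approximation ratio} is the supremum of $\SW(\bo)/\E[\SW(\bw)]$ over all instances with $k$ facilities, where $0/0=1$.

We will often use the following consequence of strategyproofness. If several agents switch, one at a time, to the same report, then the expected utility of an agent for whom that report is truthful never decreases.

The Gibbard--Satterthwaite theorem~\cite{G73,S} states that a strategyproof function from all profiles of strict rankings onto a set of at least three alternatives always selects the favorite of one fixed agent. When $A$ consists of copies of three points, call a position {\em generic} if its distances from these points are distinct.

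\begin{lemma}\label{lem:gs}
Let $A$ consist of copies of three points, and suppose that generic positions induce all six rankings of them. Consider a deterministic strategyproof mechanism on the profiles in which all positions are generic and all preferences are $\{j\}$. The location of $F_j$ depends only on the rankings. Moreover, either it takes at most two values, or it is always the point farthest from one fixed agent (a dictator).
\end{lemma}
\begin{proof}
If two positions of an agent with the same ranking led to different locations of $F_j$, she would gain by misreporting at one of them. So the location is a strategyproof function of the rankings, and the Gibbard--Satterthwaite theorem applies.
\end{proof}

\section{Known Preferences}\label{sec:known}
Let $\by$ and $\bz$ be two solutions that maximize $\sum_j n_j\,d(y_j,z_j)$, and let $\Delta$ be the maximum. They are chosen without looking at the positions. Give agent $i$ the weight $\omega_i=\sum_{j\in T_i}d(y_j,z_j)$, so that $\sum_i\omega_i=\Delta$. By the triangle inequality and the choice of the pair,
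\begin{equation}\label{eq:diam}
u_i(\by)+u_i(\bz)\ge\omega_i\qquad\text{and}\qquad \SW(\bo)\le\min\{\SW(\by),\SW(\bz)\}+\Delta.
\end{equation}

\subsection{Deterministic Mechanisms}
In the {\sc Diameter-Majority} mechanism, each agent casts her weight for the one of $\by$ and $\bz$ that she prefers, and the solution with more weight is returned. All ties are broken in favor of $\by$.

\begin{theorem}\label{thm:five}
With known preferences, {\sc Diameter-Majority} is strategyproof and has approximation ratio at most $5$.
\end{theorem}
\begin{proof}
The two solutions and the weights do not depend on the reports, so a lie can only move weight to a solution that the liar likes weakly less. The agents who vote for $\bw$ have total weight at least $\Delta/2$, and each of them has $u_i(\bw)\ge\omega_i/2$ by~\eqref{eq:diam}. Hence $\Delta\le4\,\SW(\bw)$, and~\eqref{eq:diam} gives $\SW(\bo)\le5\,\SW(\bw)$.
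\end{proof}

\begin{theorem}\label{thm:fivelb}
With known preferences and for every $k$, any deterministic strategyproof mechanism has approximation ratio at least $5$, even on a circle.
\end{theorem}
\begin{proof}
Take a circle of length $6$ with the arc distance, $k$ copies of each of the points $0,2,4$, and ten agents with preference $\{1\}$. The six open arcs between consecutive integers induce the six rankings, so Lemma~\ref{lem:gs} applies. Below, $\varepsilon$ tends to $0$.

If there is a dictator, put her at $3+\varepsilon$ and the others at $\varepsilon$. Then $F_1$ is placed at $0$, with welfare tending to $3$, whereas the welfare of the point $2$ tends to $19$.

Otherwise, by symmetry, $F_1$ is never placed at $4$ on generic profiles. Put five agents in $(0,1)$ and five in $(1,2)$. The location of $F_1$ does not depend on their exact positions, and by the symmetry $x\mapsto2-x$ we may assume that it is $0$. With the two groups at $\varepsilon$ and $1+\varepsilon$, the welfare tends to $5$, whereas the point $4$ has welfare $25$.
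\end{proof}

\subsection{Randomized Mechanisms}
The {\sc Equiprobable-Diameter} mechanism returns each of $\by$ and $\bz$ with probability $1/2$. It ignores the positions and is therefore strategyproof.

\begin{theorem}
With known preferences, {\sc Equiprobable-Diameter} has approximation ratio at most $3$.
\end{theorem}
\begin{proof}
By~\eqref{eq:diam}, $\E[\SW(\bw)]\ge\Delta/2$ and $\SW(\bo)\le\E[\SW(\bw)]+\Delta$.
\end{proof}

For the lower bound, define a {\em scheme} on a finite set $B$ to be a map $p$ from profiles $\bv\in(\R^B)^n$ to probability vectors on $B$ such that $\ip{v_i}{p(\bv)}\ge\ip{v_i}{p(v_i',\bv_{-i})}$ for all $i$, $\bv$ and $v_i'$. Fix $o\in B$. For $a\ne o$, let $H_a=\{v\in\R^B:v(a)>v(o)\}$.

\begin{lemma}\label{lem:local}
If a scheme satisfies $p_o=0$ on $(H_a)^n$ for every $a\ne o$, then $p_o=0$ on $\Omega=H_{a_1}\times\dots\times H_{a_n}$ for all $a_1,\dots,a_n\ne o$.
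\end{lemma}
\begin{proof}
The function $\Phi_i(\bv)=\ip{v_i}{p(\bv)}$ is a maximum of linear functions of $v_i$. It is thus convex in $v_i$, with subgradient $p(\bv)$. The map $p$ is Lebesgue measurable, by induction on $n$. Indeed, $\Phi_1$ is continuous in $v_1$ and, by induction, measurable in $\bv_{-1}$, so it is jointly measurable. Each $p_a$ lies between the left and right derivatives of $\Phi_1$ in $v_1(a)$, which are measurable and agree almost everywhere.

Let $\partial_{ia}$ denote the derivative in $v_i(a)$ in the sense of distributions. Since $p_a=\partial_{ia}\Phi_i$, we have $\partial_{ia}p_b=\partial_{ib}p_a$. Applying $\partial_{io}$ to $\Phi_i=\sum_av_i(a)p_a$ then gives $\sum_av_i(a)\partial_{ia}p_o=0$. For $i\ne j$ we also have
\[
\partial_{ia}\partial_{jb}p_o=\partial_{io}\partial_{jb}p_a=\partial_{io}\partial_{ja}p_b=\partial_{ib}\partial_{ja}p_o.
\]
Consequently, for all $b,c\in B$,
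\[
\sum_av_i(a)\,\partial_{ja}\big(\partial_{ib}\partial_{jc}p_o\big)=\partial_{jb}\partial_{jc}\sum_av_i(a)\,\partial_{ia}p_o=0.
\]
This says that $\partial_{ib}\partial_{jc}p_o$ is invariant under the shears that replace $v_j$ by $v_j+\lambda v_i$.

We now show that $p_o=0$ almost everywhere on $\Omega$. Let $a$ be a most frequent entry of $(a_1,\dots,a_n)$ and let $J=\{i:a_i=a\}$. We use downward induction on $|J|$, the case $|J|=n$ being the assumption. Pick $j\notin J$. Let $\Omega'$ and $\Omega''$ be obtained from $\Omega$ by replacing its $j$-th factor by $H_a$ and by $\R^B$, respectively. By induction, $p_o=0$ almost everywhere on $\Omega'$.

For $i\in J$, every compact subset of $\Omega''$ is carried into $\Omega'$ by the shear with large $\lambda$. Hence $\partial_{ib}\partial_{jc}p_o=0$ on $\Omega''$ for all $b,c$. So $\partial_{ib}p_o$ does not depend on $v_j$ in $\Omega''$. As it vanishes on $\Omega'$, it vanishes on $\Omega''$. Therefore, on $\Omega$, the function $p_o$ agrees almost everywhere with a function of $(v_i)_{i\notin J}$ alone. By induction, it is zero almost everywhere on the part of $\Omega$ where all $v_i$ with $i\in J$ lie in the nonempty open set $H_a\cap H_{a_j}$. It is thus zero almost everywhere on $\Omega$.

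Finally, suppose that $p_o(\cdot,\bv_{-i})=0$ almost everywhere on $H_{a_i}$. Then the convex function $\Phi_i(\cdot,\bv_{-i})$ does not depend on $v_i(o)$ in this open set, so $p_o(\cdot,\bv_{-i})=0$ everywhere on it. Applying this with Fubini's theorem to $i=1,\dots,n$ in turn completes the proof.
\end{proof}

\begin{theorem}
With known preferences and for every $k$, any randomized strategyproof mechanism for general metric spaces has approximation ratio at least $3$, even if all agents are affected by all facilities.
\end{theorem}
\begin{proof}
Consider a mechanism with ratio $\rho$, and fix $n$. For an integer $K$, let the set $C$ consist of an element $o$ and $n$ disjoint blocks of $K$ elements each. In $\R^C$ with the maximum norm, take $k$ copies of $-2e_c$ for each $c\in C$. A point $x\in[-1,1]^C$ is at distance $2+x(c)$ from $-2e_c$. Represent a vector $v$ by the position $v/\max\{1,\|v\|_\infty\}$. The distribution of the location of a uniformly random facility is then a scheme on $C$. Averaging over the permutations of $C$ makes it symmetric in the elements of $C$ and preserves the ratio. Restricting to vectors that are constant on blocks, and merging each block, we obtain a scheme $p^K$ on $B=\{o,1,\dots,n\}$.

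Take a profile in $(H_a)^n$, and raise $v_i(o)$ to $v_i(a)$ for one agent at a time. Adding the two incentive inequalities of each step shows that $p^K_o$ does not decrease. At the end, $o$ is interchangeable with the $K$ elements of block $a$. So $p^K_o\le1/(K+1)$ on $(H_a)^n$. By Tychonoff's theorem, the sequence $(p^K)$ has a cluster point $p$ under pointwise convergence. It is a scheme that satisfies the assumption of Lemma~\ref{lem:local}.

For small $\varepsilon>0$, let $v_i(i)=1$, $v_i(o)=1-\varepsilon$, and $v_i(a)=-1$ for all other $a$. By the lemma, $p_o(\bv)=0$, so $p^K_o(\bv)\le\varepsilon$ for some $K$. A facility yields welfare $n(3-\varepsilon)$ at $-2e_o$, and $n+2$ at any other candidate location. Hence $\rho\ge n(3-\varepsilon)/(n+2+3n\varepsilon)$. Now let $\varepsilon\to0$ and $n\to\infty$.
\end{proof}

\section{Private Preferences}\label{sec:private}
The mechanisms above rely on the numbers $n_j$, which must now be elicited.

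\subsection{Deterministic Mechanisms}
\begin{theorem}
With private preferences and $k\le2$, the best approximation ratio of a deterministic strategyproof mechanism is $5$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:fivelb}, and for $k=1$ the upper bound is Theorem~\ref{thm:five}. For $k=2$, let $a,b$ be two elements of $A$ at maximum distance. Then~\eqref{eq:diam} holds with $\by=(a,b)$ and $\bz=(b,a)$, whatever the preferences. Agents affected by both facilities are indifferent between these solutions, and have utility at least $\omega_i/2$. All other agents have the same weight, and we let them decide by majority. This is strategyproof, since there are two outcomes and no report carries more than one vote. As in Theorem~\ref{thm:five}, $\SW(\bw)\ge\Delta/4$, and the bound follows.
\end{proof}

\begin{theorem}
With private preferences, $k\ge3$ and $n\ge2$, any deterministic strategyproof mechanism has approximation ratio at least $n-1$, even in the Euclidean plane.
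\end{theorem}
\begin{proof}
Let $A$ consist of $k-2$ copies of $a=(0,0)$, one copy of $b=(0,1/n)$, and one copy of $c=(1,0)$. All six rankings occur near the circumcenter of these points. Let $R_j$ be the set of points at which $F_j$ is placed, over all profiles. Each point of $R_j$ is also attained on a profile as in Lemma~\ref{lem:gs}: let the agents switch one at a time to the preference $\{j\}$ and a generic position from which that point is the farthest.

If $|R_j|=3$ for some $j$, the lemma provides a dictator. Give all agents the preference $\{j\}$, and put the dictator near $a$ and the others near $c$. In the limit, the welfare is $1$ and the optimum is at least $n-1$. If $c\notin R_j$ for some $j$, putting all agents at $a$ with preference $\{j\}$ gives a ratio of at least $n$.

It remains to exclude the case that $c\in R_j$ and $|R_j|\le2$ for all $j$. Since $c$ holds one facility at a time, $R_j=\{c,h_j\}$ for some $h_j\in\{a,b\}$. Every solution uses all of $A$. Looking at an output that places $F_j$ at $c$, we see that exactly one index $j'\ne j$ has $h_{j'}=b$. As this holds for every $j$, all $h_j$ are equal. The number of such indices is then $0$ or $k-1$, a contradiction.
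\end{proof}

\subsection{Randomized Mechanisms}\label{sec:main}
We now prove the main result, starting with the upper bound. Assume $k\ge2$, and let $b$ be the smallest positive integer with $b^b\ge k$. Then $b\ge2$ and $b=\Theta(\log k/\log\log k)$. For $x\in X$, let $\varphi(x)=\frac1m\sum_{a\in A}d(x,a)$. Sort the candidate locations so that $\varphi(a_1)\ge\dots\ge\varphi(a_m)$.

Put $t_\ell=1+b+\dots+b^\ell$ and $t_{-1}=0$. A {\em level} is an integer $\ell\ge0$ with $t_\ell<k$, so there are at most $b$ levels. For each level, define
\[
S_\ell=\{t_{\ell-1}+1,\dots,t_\ell\},\qquad r_\ell=\min\{k,t_{\ell+1}\},\qquad d_\ell(x)=\frac1{b^\ell}\sum_{t\in S_\ell}d(x,a_t).
\]
Note that $|S_\ell|=b^\ell$ and $r_\ell\le2b^{\ell+1}$. Agent $i$ {\em supports} level $\ell$ if $d_\ell(x_i)\ge\varphi(x_i)$, and {\em opposes} it otherwise.

The {\sc Level-Elections} mechanism starts from the uniformly random assignment. For each level, it elects $r_\ell$ facilities and shifts some of their probability to the locations of that level. Indices $j>k$ stand for dummy facilities, which are never elected. See Mechanism~\ref{mech}.

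\begin{algorithm}[h]
\caption{\sc Level-Elections}\label{mech}
{\bf Input:} Reported positions and preferences\;
{\bf Output:} Facility locations $\bw=(w_1,\dots,w_k)$\;
\For{each level $\ell$}{
 each supporter $i$ of $\ell$ approves $T_i$, and each opponent $i$ approves $[k]\setminus T_i$\;
 $W_\ell\gets$ the $r_\ell$ elements of $[k]$ with the most approvals, with ties broken by index\;
}
$\displaystyle P_{jt}\gets\frac1m+\frac1{6b}\sum_\ell\Big(\ind{j\in W_\ell}-\frac{r_\ell}m\Big)\Big(\frac{\ind{t\in S_\ell}}{b^\ell}-\frac1m\Big)$ for all $j,t\in[m]$\;
draw a permutation $\pi$ of $[m]$ such that $\Pr[\pi(j)=t]=P_{jt}$\;
$w_j\gets a_{\pi(j)}$ for all $j\in[k]$\;
\end{algorithm}

\begin{theorem}
With private preferences, {\sc Level-Elections} is well defined and strategyproof, and its lottery is computable in polynomial time.
\end{theorem}
\begin{proof}
In each product defining $P$, the first factor sums to zero over $j$ and the second sums to zero over $t$. So all rows and columns of $P$ sum to $1$. Now expand the products. There are at most $b$ levels, the sets $S_\ell$ are disjoint, and $r_\ell/b^\ell\le2b$. Hence the negative terms of $P_{jt}$ have total absolute value at most $(b+2b)/(6bm)$, and
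\begin{equation}\label{eq:P}
P_{jt}\ge\frac1{2m}+\frac1{6b}\sum_\ell\frac{\ind{j\in W_\ell}\,\ind{t\in S_\ell}}{b^\ell}.
\end{equation}
Thus $P$ is doubly stochastic. By the Birkhoff--von Neumann theorem, it is a convex combination of permutation matrices, and such a combination can be found in polynomial time.

The expected utility of an agent with true position $x$ and preference $T$ is
\[
|T|\,\varphi(x)+\frac1{6b}\sum_\ell\Big(|T\cap W_\ell|-\frac{|T|\,r_\ell}m\Big)\big(d_\ell(x)-\varphi(x)\big).
\]
Let $Q$ be her truthful ballot at level $\ell$. Since $|W_\ell|$ is fixed, the term of level $\ell$ is a nondecreasing function of $|Q\cap W_\ell|$. Suppose that the truth elects $W$ and a lie elects $W'$ with $|Q\cap W'|>|Q\cap W|$. As $|W|=|W'|$, there are $j\in W'\setminus W$ with $j\in Q$, and $j'\in W\setminus W'$ with $j'\notin Q$. So $j$ is behind $j'$ under the truth and ahead of it under the lie. This is impossible, because the truthful ballot already approves $j$ and not $j'$. Hence the truth maximizes every term.
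\end{proof}

\begin{theorem}\label{thm:ub}
In every metric space, the approximation ratio of {\sc Level-Elections} is at most $12b=O(\log k/\log\log k)$.
\end{theorem}
\begin{proof}
For the analysis, rename the facilities so that $n_1\ge\dots\ge n_k$. Define
\[
\beta=\sum_j\sum_{i\in N_j}\varphi(x_i),\qquad \nu_\ell=\sum_{j\le r_\ell}n_j,\qquad \varphi_\ell=\frac1{b^\ell}\sum_{t\in S_\ell}\varphi(a_t).
\]
Averaging the triangle inequality over $A$ gives, for all points $x$ and $a$,
\begin{equation}\label{eq:tri}
\varphi(a)-\varphi(x)\le d(x,a)\le\varphi(a)+\varphi(x).
\end{equation}

We first bound the optimum. Every $j\in[k]$ has a level $\ell$ with $j\le r_\ell$ and $\varphi(a_j)\le\varphi_\ell$. Indeed, take $\ell=0$ if $j=1$, and the level with $t_\ell<j\le t_{\ell+1}$ otherwise. By~\eqref{eq:tri} and the rearrangement inequality,
\begin{equation}\label{eq:opt}
\SW(\bo)\le\beta+\sum_jn_j\varphi(o_j)\le\beta+\sum_jn_j\varphi(a_j)\le\beta+\sum_\ell\varphi_\ell\nu_\ell.
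\end{equation}

Next, fix a level $\ell$, and let $n_j^-$ be the number of its opponents in $N_j$. By~\eqref{eq:tri}, $d_\ell(x_i)+\varphi(x_i)\ge\varphi_\ell$. So supporters have $d_\ell(x_i)\ge\varphi_\ell/2$, and opponents have $\varphi(x_i)\ge\varphi_\ell/2$. The latter implies $\varphi_\ell\sum_jn_j^-\le2\beta$. The number of approvals of $j$ is $n_j-2n_j^-$ plus the total number of opponents. Thus $W_\ell$ maximizes the sum of $n_j-2n_j^-$ among the sets of size $r_\ell$, and
\[
\sum_{j\in W_\ell}\sum_{i\in N_j}d_\ell(x_i)\ge\frac{\varphi_\ell}2\sum_{j\in W_\ell}(n_j-2n_j^-)\ge\frac{\varphi_\ell}2\sum_{j\le r_\ell}(n_j-2n_j^-)\ge\frac{\varphi_\ell\nu_\ell}2-2\beta.
\]
Combining this with~\eqref{eq:P} and~\eqref{eq:opt}, and recalling that there are at most $b$ levels, we obtain
\[
\E[\SW(\bw)]\ge\frac\beta2+\frac1{6b}\sum_\ell\Big(\frac{\varphi_\ell\nu_\ell}2-2\beta\Big)\ge\frac\beta6+\frac1{12b}\sum_\ell\varphi_\ell\nu_\ell\ge\frac{\SW(\bo)}{12b}.\qedhere
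\]
\end{proof}

The matching lower bound rests on two lemmas. The first says that, when outcomes are two-dimensional, the effect of one agent does not depend on the report of another, as long as their utility vectors never become parallel.

\begin{lemma}\label{lem:sep}
Let $u,v:[0,1]\to\R^2$ be affine maps such that $u(s)$ and $v(t)$ are linearly independent for all $s,t$. Let $r:[0,1]^2\to\R^2$ be bounded and satisfy
\[
\ip{u(s)}{r(s,t)}\ge\ip{u(s)}{r(s',t)}\qquad\text{and}\qquad\ip{v(t)}{r(s,t)}\ge\ip{v(t)}{r(s,t')}
\]
for all $s,s',t,t'$. Then $r(1,1)-r(0,1)=r(1,0)-r(0,0)$.
\end{lemma}
\begin{proof}
Let $\dot u$ and $\dot v$ be the constant derivatives of $u$ and $v$. For fixed $t$, the function $s\mapsto\ip{u(s)}{r(s,t)}$ is a maximum of affine functions with bounded slopes. It is therefore convex and Lipschitz, and it is the integral of its monotone subgradient $\ip{\dot u}{r(s,t)}$. This can be written as
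\[
\ip{u(s)}{r(s,t)-r(0,t)}=\int_0^s\ip{\dot u}{r(\sigma,t)-r(0,t)}\,d\sigma.
\]
Let $Y(s,t)=r(s,t)-r(0,t)-r(s,0)+r(0,0)$. Subtracting the same identity at $t=0$, and then arguing symmetrically for $v$, we get
\[
\ip{u(s)}{Y(s,t)}=\int_0^s\ip{\dot u}{Y(\sigma,t)}\,d\sigma,\qquad\ip{v(t)}{Y(s,t)}=\int_0^t\ip{\dot v}{Y(s,\tau)}\,d\tau.
\]
By independence and compactness, there is a constant $C$ with $\|y\|\le C(|\ip{u(s)}y|+|\ip{v(t)}y|)$ for all $y\in\R^2$ and all $s,t$. Take $\lambda>C(\|\dot u\|+\|\dot v\|)$, and let $\mu=\sup_{s,t}e^{-\lambda(s+t)}\|Y(s,t)\|$, which is finite. The two integrals have absolute value at most $\|\dot u\|\mu e^{\lambda(s+t)}/\lambda$ and $\|\dot v\|\mu e^{\lambda(s+t)}/\lambda$. Hence $\mu\le C(\|\dot u\|+\|\dot v\|)\mu/\lambda$, which forces $\mu=0$.
\end{proof}

The second lemma concerns a single facility, which is at the $\ell$-th of $L$ locations with probability $q_\ell$, and otherwise at a default location of utility zero. The report $\bot$ stands for denying that the facility affects oneself.

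\begin{lemma}\label{lem:budget}
Let $L\ge2$, and suppose that each of $g$ agents reports either a vector in $\R^L$ or $\bot$. Let $q$ map profiles to nonnegative vectors in $\R^L$ with $\sum_\ell q_\ell\le1$. Assume that
\begin{itemize}
\item for every agent and every $v\in\R^L$, reporting $v$ maximizes $\ip vq$ among all her reports, including $\bot$, whatever the others report;
\item $\sum_\ell q_\ell\le\delta_i$ whenever all agents other than $i$ report $\bot$.
\end{itemize}
Then $\sum_\ell\sup q_\ell\le1+3L\sum_i\delta_i$, where each supremum is over all profiles.
\end{lemma}
\begin{proof}
Let $V^*$ be the profile in which everyone reports the all-ones vector. It suffices to show that $q_\ell(V)\le q_\ell(V^*)+3\sum_i\delta_i$ for every $\ell$ and every profile $V$.

Fix $\ell$, and let $r=(r_1,r_2)=(q_\ell,\sum_{h\ne\ell}q_h)$. We write $(\alpha,\gamma)$ for the vector with $\alpha$ in coordinate $\ell$ and $\gamma$ in all other coordinates; its inner product with $q$ is $\alpha r_1+\gamma r_2$. Fix $0<\varepsilon<1/g$. For $0\le i\le g$, let $V_i$ be the profile in which each agent $j\le i$ reports $(1,j\varepsilon)$ and each agent $j>i$ reports $(1,2+j\varepsilon)$.

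\medskip\noindent
{\bf Step 1: $r_1(V_i)-r_1(V_{i-1})\le3\delta_i$ for every $i\in[g]$.}
The two profiles differ only in the report of $i$. The segment between her two reports consists of the vectors $(1,s)$ with $i\varepsilon\le s\le2+i\varepsilon$; in particular, $0<s<3$. A vector $(\alpha,\gamma)$ is linearly independent of $(1,s)$ exactly when $\gamma-s\alpha\ne0$. For all these $s$:
\begin{itemize}
\item If $j<i$, then $\gamma-s\alpha$ is negative at $(1,j\varepsilon)$ and at $(-1,-3)$, and hence on the segment between them.
\item If $j>i$, then $\gamma-s\alpha$ is positive at $(1,2+j\varepsilon)$ and at $(-1,0)$, and hence on the segment between them.
\end{itemize}
Apply Lemma~\ref{lem:sep} to agents $i$ and $j$, for one $j\ne i$ at a time, with the remaining reports fixed. It shows that $r(V_i)-r(V_{i-1})$ does not change if, in both profiles, the agents $j<i$ instead report $(-1,-3)$ and the agents $j>i$ instead report $(-1,0)$.

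We claim that $0\le r_1\le3\delta_i$ in each of the two new profiles, which proves this step. Start with the report of $i$ alone, all others reporting $\bot$. Then $r_1+3r_2\le3\delta_i$. Let the agents $j<i$ switch to $(-1,-3)$ one at a time. This does not increase $r_1+3r_2$, so afterwards $r_1\le3\delta_i$. Then let the agents $j>i$ switch to $(-1,0)$ one at a time. This does not increase $r_1$.

\medskip\noindent
{\bf Step 2: Comparing $V$ with $V^*$.}
Move from $V$ to $V_g$ one agent at a time. The switch of agent $j$ does not decrease $r_1+j\varepsilon r_2$, so it decreases $r_1$ by at most $g\varepsilon$. Thus $r_1(V)\le r_1(V_g)+g^2\varepsilon$. Moving in the same way from $V^*$ to $V_0$, and from $V_0$ to $V^*$, gives
\begin{align*}
r_1(V^*)+2r_2(V^*)&\le r_1(V_0)+2r_2(V_0)+g^2\varepsilon,\\
r_1(V_0)+r_2(V_0)&\le r_1(V^*)+r_2(V^*).
\end{align*}
Adding twice the second inequality to the first yields $r_1(V_0)\le r_1(V^*)+g^2\varepsilon$. Together with Step 1,
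\[
r_1(V)\le r_1(V^*)+3\sum_i\delta_i+2g^2\varepsilon.
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

We now construct random instances in which each of $L$ locations accounts for about the same part of the optimal welfare. Most facilities affect only one agent, which forces the quantities $\delta_i$ to be small on average.

\begin{theorem}\label{thm:lb}
Let $L\ge2$ be an integer and let $k\ge12L^{4L+1}$. With private preferences, any randomized strategyproof mechanism has approximation ratio at least $L/7$ in the Euclidean space $\R^L$, even if all true and reported preferences are singletons.
\end{theorem}
\begin{proof}
Let $Z=L^{2L}$, $g=L^L$ and $K=6LgZ$. The candidate locations are $k$ copies of the origin and, for each $\ell\in[L]$, $s_\ell=Z/L^{2\ell}$ copies of $c_\ell=L^\ell e_\ell$.

There are $K$ groups of $g$ agents, all positioned at the origin. Group $j$ has a {\em main} facility $F_j$, and every agent has her own {\em personal} facility. This uses $K+Kg\le12L^{4L+1}$ facilities; any further ones affect nobody. An {\em active} agent is affected only by the main facility of her group, and an {\em inactive} agent only by her personal facility.

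Independently, each main facility receives {\em class} $h\in[L]$ with probability $s_h/K$, and class $0$ with the remaining probability, which is at least $1/2$. If the class is $h$, a uniformly random set of $L^h$ members of its group is active. All other facilities are given class $0$. A facility of class $h$ placed at $c_\ell$ contributes at most $L^{h+\ell}$ to the welfare, with equality for main facilities. A facility at the origin contributes nothing. Expectations below include the choice of the instance.

\medskip\noindent
{\bf The optimum.}
Let each facility of class $\ell\ge1$ pick a uniformly random copy of $c_\ell$. Give every picked copy to one facility that picked it, and put all remaining facilities at the origin. A given copy is picked by each of the $K$ main facilities independently with probability $1/K$, so it is used with probability at least $1-1/e$. Therefore
\begin{equation}\label{eq:optlb}
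\E[\SW(\bo)]\ge(1-1/e)\sum_\ell s_\ell L^{2\ell}=(1-1/e)LZ.
\end{equation}

\medskip\noindent
{\bf Facilities whose location does not match their class.}
Write the expected welfare of the mechanism as $E_<+E_>+E_=$, according to whether a facility of class $h$ at $c_\ell$ has $h<\ell$, $h>\ell$ or $h=\ell$. There are $s_\ell$ copies of $c_\ell$, and $s_h$ facilities of class $h\ge1$ in expectation. Hence
\[
E_<\le\sum_{\ell=1}^Ls_\ell L^{2\ell-1}=Z\qquad\text{and}\qquad E_>\le\sum_{h=1}^Ls_hL^{2h-1}=Z.
\]
Let $\delta_i$ be the expected utility of agent $i$, conditioned on her being the only active member of her group. This event has probability at least $1/(2g)$, and her utility in this event is counted in $E_<$. Summing over all agents,
\begin{equation}\label{eq:delta}
\sum_i\delta_i\le2gZ.
\end{equation}

\medskip\noindent
{\bf Facilities whose location matches their class.}
Define $f:\R^L\to\R^L$ by $f_\ell(x)=\|x-c_\ell\|-\|x\|$. At $x^*=\frac12\sum_\ell c_\ell$ we have $f(x^*)=0$, and the gradients $\nabla f_\ell(x^*)=-c_\ell/\|x^*\|$ are linearly independent. By the inverse function theorem, the image of $f$ contains a neighborhood of $0$. So for every $v\in\R^L$ we can fix a position $x(v)$ such that $f(x(v))$ is a positive multiple of $v$. For $v^0=f(0)=(L,L^2,\dots,L^L)$, we choose $x(v^0)=0$.

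Fix a group $j$. Interpret a report $v$ of one of its members as the position $x(v)$ with preference $\{j\}$, and the report $\bot$ as the origin with her personal facility. Given such reports for group $j$, let $q^j_\ell$ be the probability that $F_j$ is placed at $c_\ell$ when the other groups are drawn at random and report truthfully. A member at $x(v)$ with preference $\{j\}$ has expected utility $\|x(v)\|+\ip{f(x(v))}{q^j}$. Strategyproofness therefore gives the first assumption of Lemma~\ref{lem:budget}.

In our random instance, active agents report $v^0$ and inactive agents report $\bot$. If all members other than $i$ report $\bot$, then the report $v^0$ of $i$ gives $\ip{v^0}{q^j}=\delta_i$, since the groups are independent. No other report of $i$ gives more, so all her reports satisfy $\sum_\ell q^j_\ell\le\ip{v^0}{q^j}\le\delta_i$. This is the second assumption.

Facility $F_j$ has class $\ell$ with probability $s_\ell/K$. Conditioned on this, it is placed at $c_\ell$ with probability at most $\sup q^j_\ell$. Applying Lemma~\ref{lem:budget} to each group, and then~\eqref{eq:delta}, we get
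\[
E_=\le\sum_{j=1}^K\sum_{\ell=1}^L\frac{s_\ell L^{2\ell}}K\sup q^j_\ell\le\frac ZK\Big(K+3L\sum_i\delta_i\Big)\le\frac ZK\,(K+6LgZ)=2Z.
\]

In total, the expected welfare of the mechanism is at most $4Z$. By~\eqref{eq:optlb}, its approximation ratio is at least $(1-1/e)L/4>L/7$.
\end{proof}

The largest $L$ with $12L^{4L+1}\le k$ is $\Theta(\log k/\log\log k)$. Theorems~\ref{thm:ub} and~\ref{thm:lb} thus give our main result.

\begin{theorem}
With private preferences, the best approximation ratio of randomized strategyproof mechanisms for $k$ facilities is $\Theta(\log k/\log\log k)$. This holds both over all metric spaces and over Euclidean spaces of arbitrary dimension.
\end{theorem}

\section{Open Problems}
The most immediate question concerns private preferences in low dimension. Theorem~\ref{thm:lb} gives a lower bound of $\Omega(\min\{D,\log k/\log\log k\})$ in $\R^D$, and we do not know whether a ratio independent of $k$ is possible for fixed $D$, even on the line. A second question is what can be achieved by lotteries over deterministic strategyproof mechanisms, since our guarantee for {\sc Level-Elections} is strategyproofness in expectation. Finally, the proof of Theorem~\ref{thm:lb} uses misreports of both positions and preferences. It would be interesting to know whether known positions, like known preferences, suffice for a constant ratio.

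\end{document}
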